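# Why Do Better Experts Boost Causal Discovery? A Short Proof for Guess2Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite samples, the output of constraint-based causal discovery depends on the order of its tests. Hiremath et al. let an unreliable expert choose that order. Their main theorem says that their algorithm gPC-Guess becomes more accurate as the expert's edge predictions improve, becomes faster as its d-separation predictions improve, and does at least as well as random ordering once the expert reaches chance level. We give a short proof of all three statements. Items are sorted by random arrival times that move monotonically with expert accuracy, and two runs are then compared on the same data. The accuracy argument assumes nothing about the distribution of test errors. It also gives an end-to-end guarantee for PC-Guess, for which the original analysis treats only one iteration at a time.

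## 1 Introduction

The PC algorithm learns the skeleton of a causal graph by deleting edges from the complete graph (Spirtes et al., 2000). Each deletion shrinks the neighborhoods from which later conditioning sets are drawn. When tests can err, the order of the edges therefore affects the result (Colombo and Maathuis, 2014).

The *Guess2Graph* (G2G) framework of Hiremath et al. (2026) puts this dependence to use. Edges that an expert believes absent are examined first, and every decision is still made by a statistical test. The main guarantee, their Theorem 5.3, is that performance is monotone in the expert's accuracy.

The existing proof factors the recovery probability into conditional probabilities and analyzes a swap of two adjacent edges. It then builds a coupling from three random permutations and verifies its marginals. The weak Bruhat order turns the coupled orders into a sequence of swaps, and Strassen's theorem concludes. A second swap analysis and a second coupling handle runtime. This raises a question: *can the two runs be compared directly?*

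**Contributions** We show that they can.

- **A Short Proof of the Main Theorem.** One application of inverse transform sampling couples the orders (Lemma 4.1). Accuracy follows by examining the first wrongly deleted edge (Lemma 4.2), and runtime from a tail-sum formula (Lemma 4.3). The complete argument is in Appendices A.1–A.4 and uses no result of the original paper.
- **End-to-End Guarantees for PC-Guess.** The same proof applies to a whole run of PC-Guess (Theorem 5.2). Remark 5.4 of Hiremath et al. leaves this case unresolved.
- **Conditions for Strict Improvement.** That remark also asserts strictness for every graph that is neither empty nor complete. This supplementary claim needs further hypotheses, which we supply (Proposition 5.3).

## 2 Related Work

**Global Causal Discovery** Spirtes et al. (2000) already suggest testing weakly dependent pairs first, as a heuristic. Colombo and Maathuis (2014) remove order dependence by postponing changes to the neighborhoods. Viewing PC as a deterministic function of a table of test outcomes is a standard device; see Robinson and Lall (2026) for a recent use.

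**Expert-Aided Discovery** Choo et al. (2023) study imperfect advice for choosing interventions. Our algorithms, expert model and target theorem come from Hiremath et al. (2026). So do two ideas that we retain: false edges should precede true ones, and a coupling should preserve the order of the false edges. The reduction of robustness to monotonicity is also theirs. What changes is how the coupling is built and how the runs are compared. Mohsin et al. (2026) evaluate G2G empirically, and we know of no other proof of its guarantees. Our comparisons and result numbers refer to the arXiv text of Hiremath et al.

**Monotone Couplings** Coupling distributions through their quantile functions is classical (Lindvall, 1992). It is the usual route to monotonicity of the power of two-sample rank tests (Lehmann and Romano, 2005). Lemma 4.1 applies this construction to the expert's labels.

## 3 Problem Setup and Guess2Graph

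Let $\mathcal G^*$ be a DAG on a set $V$ of $d$ variables, with skeleton $\mathcal S^*$. An unordered pair $xy$ is a *true edge* if it belongs to $\mathcal S^*$, and a *false edge* otherwise.

For $W\subseteq V\setminus\{x,y\}$, the conditional independence test $\mathrm{CIT}(x,y\mid W)$ returns "independent" or "dependent". The *table* lists the outcomes of all these tests, whether or not they are run. Its distribution is arbitrary unless we say otherwise. We allow two conventions. With *separate tests*, $\mathrm{CIT}(x,y\mid W)$ and $\mathrm{CIT}(y,x\mid W)$ are two entries. With *shared tests*, they are one entry, which is computed at most once.

### 3.1 Guess2Graph Framework

**Algorithms.** Both algorithms maintain a graph $\mathcal C$, initially complete. An *Edge Prune call* $(x,y,k)$ does nothing if $xy\notin\mathcal C$. Otherwise its *candidates* are the size-$k$ subsets $W$ of $\mathrm{adj}(\mathcal C,x)\setminus\{y\}$. It evaluates $\mathrm{CIT}(x,y\mid W)$ for one candidate after another. At the first outcome "independent", it deletes $xy$ and stops.

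A *visit* $(xy,k)$ makes this call from each endpoint, in an order fixed in advance. The *Edge Loop* arranges the visits according to an edge order $\mathsf O$:

> **gPC-Guess.** For each edge $e$ in order $\mathsf O$, for $k=0,\dots,d-1$, visit $(e,k)$. Return $\mathcal C$.
>
> **PC-Guess.** For $k=0,\dots,d-1$, for each edge $e$ in order $\mathsf O$, visit $(e,k)$. Return $\mathcal C$.

The original validity and stopping rules only skip calls that have no candidates, so we omit them. The original pseudocode for Edge Loop differs from its verbal description: it always puts $k$ in the outer loop, and it shows a call from only one endpoint. Theorem 5.2 covers that reading too. It treats both loop orders, and its proof is unchanged if each edge is tested from one designated endpoint.

**Experts.** Take a finite set of items, each either *good* or *bad*. Label the items independently, each correctly with probability $p$. List those labeled good before the others, shuffling each block uniformly. We call the result a *guided order of accuracy $p$*. The binary symmetric channel model of Hiremath et al. is then as follows.

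- $\mathsf O$ is a guided order of accuracy $p=p_\psi$, in which the good items are the false edges.
- A call for $xy$ takes its candidates in the order induced by a guided order of the subsets of $V\setminus\{x,y\}$. This order has accuracy $q=p_{\text{d-sep}}$, and its good items are the sets that d-separate $x$ and $y$ in $\mathcal G^*$.

The table, $\mathsf O$, and the collection of subset orders are independent. Different calls may share their labels and shuffles or redraw them.

### 3.2 Problem Statement and Design Criteria

A visit deletes its edge exactly when some candidate has the entry "independent". Hence *the subset orders have no effect on the sequence of graphs*.

Let $\Phi(p)$ be the probability that the output is $\mathcal S^*$, and let $\bar\Phi$ be this probability under uniformly random orders. Let $\tau(p,q)$ be the expected number of tests. These are $\mathbb E[\Phi]$, $\mathbb E[\bar\Phi]$ and $\mathbb E[t]$ in the original notation. The G2G criteria are:

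- **C1 Statistical Consistency:** for every $p$, $\Phi(p)\to1$ as the sample size grows.
- **C2 Monotonic Improvement:** $\Phi(p)$ is nondecreasing in $p$.
- **C3 Finite-Sample Robustness:** $\Phi(p)\ge\bar\Phi$ for all $p$ above a threshold.

For runtime, but not for accuracy, we use the hypothesis of the original runtime result (Hiremath et al., Definition B.7).

**Assumption 3.1 (Specificity and Independence).** *The entries of the table are mutually independent. The entry $\mathrm{CIT}(x,y\mid W)$ is "independent" with probability $1-\alpha$ if $W$ d-separates $x$ and $y$, and with probability $\beta$ otherwise, where $1-\alpha>\beta$.*

## 4 G2G in Constraint-Based Discovery

### 4.1 A Coupling for Analyzing Ordering Effects

For two orders of the same items, write $\pi\preceq\pi'$ if *whenever a good item precedes another item in $\pi$, it also precedes that item in $\pi'$*. In particular, the good items have the same relative order in both, and none of them occupies a later position in $\pi'$.

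**Lemma 4.1 (Coupling of Guided Orders).** *For $0\le p\le p'\le1$, guided orders $\pi$ and $\pi'$ of accuracies $p$ and $p'$ can be coupled so that $\pi\preceq\pi'$ almost surely.*

**Proof sketch.** A guided order sorts independent arrival times. Generate these times by inverse transform sampling. Raising $p$ then advances the good items without reordering them, and delays the bad ones (App. A.1).

### 4.2 Guiding Edge Loop

The comparison of two runs is deterministic.

**Lemma 4.2 (Postponing True Edges).** *Fix the table and a starting graph, and consider gPC-Guess, PC-Guess, or one iteration $k=\ell$ of PC-Guess. Suppose that $\mathsf O\preceq\mathsf O'$ and that the run with $\mathsf O$ deletes no true edge. Then the run with $\mathsf O'$ returns the same graph.*

**Proof sketch.** Until a true edge is lost, both runs pass through the same decreasing chain of graphs. The second run meets each true edge at least as far down this chain, so it offers that edge no new candidates (App. A.2).

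### 4.3 Guiding Edge Prune

**Lemma 4.3 (Monotonicity of Runtime).** *Under Assumption 3.1, the expected number of tests in a call with a fixed family of untested candidates is nonincreasing in $q$.*

**Proof sketch.** The more separating sets there are among the first $r$ candidates, the less likely the call is to continue past them (App. A.3).

## 5 Theoretical Guarantees for Expert Augmented Algorithms

**Statistical Consistency (C1).** For completeness, we record Theorem 5.1 of Hiremath et al., stated for the skeleton that the algorithms return. Its proof (App. A.5) is the standard one for PC.

**Theorem 5.1 (Asymptotic Correctness).** *Suppose that the distribution is Markov and faithful to $\mathcal G^*$, and that the error probability of each test tends to zero. Then both algorithms return $\mathcal S^*$ with probability tending to one, whatever the expert does.*

**Monotonic Improvement and Finite-Sample Robustness (C2, C3).** We now state the main result.

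**Theorem 5.2 (Performance of gPC-Guess and PC-Guess).** *For either algorithm, every $\mathcal G^*$ and every sample size:*

**(a)** *$\Phi(p)$ is nondecreasing on $[0,1]$.*

**(b)** *Under Assumption 3.1, $\tau(p,q)$ is nonincreasing in $q\in[0,1]$ for each fixed $p$.*

**(c)** *$\Phi(p)\ge\bar\Phi$ whenever $p\ge1/2$.*

*The same holds for one iteration of PC-Guess started from any fixed graph $\mathcal C$, with $\mathcal C\cap\mathcal S^*$ as the target.*

The proof is in App. A.4. The case of gPC-Guess is Theorem 5.3 of Hiremath et al., and the single-iteration case is their Theorem 5.2. The guarantee for a whole run of PC-Guess is, to our knowledge, new.

**Strictness.** It does not suffice for strictness that $\mathcal S^*$ is neither empty nor complete. Error-free tests give $\Phi\equiv1$. For $d=3$, no call has two candidates, so $\tau$ does not depend on $q$. The next result gives corrected statements. It is not needed for Theorem 5.2.

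**Proposition 5.3 (Strict Improvement).**

**(i)** *In every case of Theorem 5.2, each of the functions in (a) and (b) is either constant or strictly monotone.*

*For a whole run of either algorithm of Section 3.1, the following also hold.*

**(ii)** *Suppose that every table has positive probability and that $\mathcal S^*$ is neither empty nor complete. With separate tests, $\Phi$ is strictly increasing. With shared tests, it is strictly increasing if and only if some true edge has both endpoints of degree less than $d-1$ in $\mathcal S^*$.*

**(iii)** *Under Assumption 3.1 with $\alpha>0$, $\tau$ is strictly decreasing in $q$ if and only if some pair has a d-separating set and a non-d-separating set of the same size.*

The proof is in App. A.6. Every table has positive probability under Assumption 3.1 with $\alpha,\beta>0$. Whenever $\Phi$ is strictly increasing, (c) is strict for $p>1/2$.

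**Discussion.** Better advice could seem to endanger later iterations of PC-Guess, because an early deletion may remove a conditioning set that another false edge needs. Lemma 4.2 shows why this does not harm exact recovery: the coupled runs delete the same false edges in the same order. Like the original theorem, our result concerns exact recovery with independent expert errors. It makes no claim about F1 scores or correlated advice.

## References

D. Choo, T. Gouleakis, and A. Bhattacharyya. Active causal structure learning with advice. In *ICML*, 2023.

D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15, 2014.

S. Hiremath, D. Janzing, P. M. Faller, P. Blöbaum, E. Kirschbaum, S. Kasiviswanathan, and K. Gan. From Guess2Graph: When and how can unreliable experts safely boost causal discovery in finite samples? In *AISTATS*, PMLR 300:1459–1467, 2026. arXiv:2510.14488, October 2025.

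E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

M. A. Mohsin, S. Bin Ather, V. Six, L. Da Costa, T. Salvatori, and B. Schölkopf. When should semantic priors enter partially-identified causal discovery? arXiv:2611.14736, 2026.

T. S. Robinson and R. Lall. PAIR-CI: Calibrated conditional independence testing for causal discovery with incomplete data. arXiv:2605.04838, 2026.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

## Appendix A: Lemmas, Theorems, and Proofs

### A.1 Proof of Lemma 4.1

Give each item an arrival time, uniform on $(0,1)$ if it is labeled good and uniform on $(1,2)$ otherwise, independently across items. Sorting by time produces a guided order, and ties have probability zero.

Let $F_r$ be the piecewise linear function through $(0,0)$, $(1,r)$ and $(2,1)$. The times are independent, with distribution function $F_p$ for good items and $F_{1-p}$ for bad items. We may therefore generate them from independent uniform variables $U_a\in(0,1)$ as

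$$
T_a=\begin{cases}F_p^{-1}(U_a),&a\text{ good},\\ F_{1-p}^{-1}(U_a),&a\text{ bad},\end{cases}
\qquad\text{where}\qquad
F_r^{-1}(u)=\begin{cases}u/r,&u\le r,\\ 2-\dfrac{1-u}{1-r},&u>r.\end{cases}
$$

Use the same $U_a$ for $p$ and $p'$. Since $F_r^{-1}(u)$ is strictly increasing in $u$, the good items are sorted by $U_a$ in both orders. Since it is nonincreasing in $r$, passing from $p$ to $p'$ makes no good time later and no bad time earlier. Hence $\pi\preceq\pi'$. ∎

### A.2 Proof of Lemma 4.2

Call a visit true or false according to its edge. With either nesting of the loops, $\mathsf O\preceq\mathsf O'$ implies that the false visits occur in the same order in both runs. It also implies that each true visit is preceded by at least as many false visits under $\mathsf O'$ as under $\mathsf O$.

Perform only the false visits, and let

$$\mathcal C_0\supseteq\mathcal C_1\supseteq\dots\supseteq\mathcal C_m$$

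be the successive graphs. As long as it has deleted no true edge, either run has the graph $\mathcal C_r$ after $r$ false visits.

Suppose that the run with $\mathsf O'$ deletes a true edge, and consider the first visit at which it does. This visit sees some $\mathcal C_{r'}$. The same visit under $\mathsf O$ sees $\mathcal C_r$ with $r\le r'$. Since $\mathcal C_r\supseteq\mathcal C_{r'}$, the conditioning set that caused the deletion is a candidate there too. So the run with $\mathsf O$ also deletes this edge, a contradiction.

Thus neither run deletes a true edge, and both return $\mathcal C_m$. ∎

### A.3 Proof of Lemma 4.3

The restriction of a guided order to a fixed family is a guided order of the same accuracy. Suppose that the family has $m$ members, and let $N_r$ count the d-separating sets among the first $r$. For $r<m$, the call performs more than $r$ tests exactly when its first $r$ tests return "dependent". Its expected number of tests is therefore

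$$
\sum_{r=0}^{m-1}\mathbb E\left[\alpha^{N_r}(1-\beta)^{\,r-N_r}\right], \tag{1}
$$

with $0^0=1$. Under the coupling of Lemma 4.1, raising $q$ moves no d-separating set to a later position, so no $N_r$ decreases. Since $\alpha<1-\beta$, no term of (1) increases. ∎

### A.4 Proof of Theorem 5.2

**Part (a).** Fix the table and let $p\le p'$. By Lemma 4.1, couple the edge orders so that $\mathsf O\preceq\mathsf O'$. If the run with $\mathsf O$ returns the target, it has deleted no true edge. By Lemma 4.2, the run with $\mathsf O'$ then returns the target too. The recovery probability is thus nondecreasing for each table, and averaging over tables gives $\Phi(p)\le\Phi(p')$.

**Part (b).** Fix $\mathsf O$. Go through the calls in turn, revealing the entries of *all* candidates of each call, including those skipped by early stopping. The entries revealed so far determine the current graph. The process does not involve the subset orders, so its law does not depend on $q$.

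Condition on what has been revealed before a given call. If its edge is absent, it performs no test. Otherwise no earlier call for that edge stopped early, so its untested candidates are exactly those whose entries are unrevealed. They form a fixed family. By independence, their entries still have the law of Assumption 3.1, and their order is still guided with accuracy $q$.

By Lemma 4.3, the conditional expected number of tests in this call is nonincreasing in $q$. Average over the revealed entries, sum over the calls, and average over $\mathsf O$.

**Part (c).** At $p=1/2$ the labels are independent fair coins, so $\mathsf O$ is uniform by symmetry. Hence $\Phi(1/2)=\bar\Phi$, and (c) follows from (a). ∎

### A.5 Proof of Theorem 5.1

The table is finite, so all its entries are correct with probability tending to one. On that event, faithfulness ensures that no true edge is deleted.

Given a false edge, use acyclicity to name its endpoints so that $y$ is not a descendant of $x$. The Markov condition gives $x\perp\!\!\!\perp y\mid\mathrm{Pa}(x)$. The parents of $x$ remain adjacent to it, so $xy$ is deleted no later than the visit $(xy,|\mathrm{Pa}(x)|)$. ∎

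### A.6 Proof of Proposition 5.3

**Part (i).** A labeling with $a$ correct and $b$ incorrect labels has probability $p^a(1-p)^b$, so $\Phi$ is a polynomial in $p$. Likewise (1), and hence $\tau$, is a polynomial in $q$. A monotone polynomial that takes the same value at two points is constant between them, and therefore everywhere. It thus suffices below to compare the accuracies $0$ and $1$.

**Part (ii).** Some vertex $x$ has both a neighbor $y$ and a non-neighbor $z\ne x$ in $\mathcal S^*$. Otherwise every vertex would have degree $0$ or $d-1$, and $\mathcal S^*$ would be empty or complete. With shared tests, assume the stated degree condition and choose these vertices so that $\deg y\le\deg x<d-1$.

Put $N=\mathrm{adj}(\mathcal S^*,x)$, $k=|N|\ge1$ and $W=(N\setminus\{y\})\cup\{z\}$. Consider the table whose only "independent" entries are:

- $\mathrm{CIT}(x,y\mid W)$;
- $\mathrm{CIT}(x,z\mid N)$;
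- the unconditional tests of the false edges other than $xz$.

At $p=0$, the visit $(xy,k)$ precedes $(xz,k)$. Then $W$ is a candidate and the true edge $xy$ is lost.

At $p=1$, all false edges are deleted before the visit $(xy,k)$, so $W$ is not a candidate from $x$. With shared tests it is not a candidate from $y$ either, since $y$ has at most $k-1$ other neighbors. The run therefore returns $\mathcal S^*$.

This table contributes positively to $\Phi(1)-\Phi(0)$. By App. A.4, no table contributes negatively, so $\Phi(1)>\Phi(0)$.

Conversely, suppose that tests are shared and every true edge has an endpoint of degree $d-1$. A run that keeps all true edges tests each of them against every conditioning set. So recovery occurs exactly when all entries for true edges are "dependent" and the chain of App. A.2 ends at $\mathcal S^*$. This event depends only on the table and the relative order of the false edges, which is uniform for every $p$. Hence $\Phi$ is constant.

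**Part (iii).** If there is no such pair, the candidates of each call are all good or all bad, and (1) does not depend on $q$.

Otherwise, take the first call for such a pair at the relevant size. Since $\alpha>0$ and $\beta<1$, all entries revealed before it are "dependent" with positive probability. In that case every set of this size is an untested candidate. The term $r=1$ of (1) then falls from $1-\beta$ at $q=0$ to $\alpha$ at $q=1$. No other contribution to $\tau$ increases, so $\tau(p,1)<\tau(p,0)$. ∎
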